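# A SHARP SUBSTITUTE FOR POSITIVITY IN THE FACTORIZATION OF RECIPROCAL RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pairwise, local, global and factorizing reciprocal properties of a random field on a finite graph, with respect to a node set $\delta$, are known to be equivalent when the density is positive. We replace positivity by a quantitative condition. Let the field have a density with respect to a product of probability measures, and suppose that at every node, almost surely, the conditional density given the other nodes is positive on a set of measure at least $\theta$. If the graph obtained by making $\delta$ complete has clique number at most $k$, or more generally Leray number at most $k$, where $k\ge1$, then the four properties are equivalent whenever $\theta>1-1/(\lceil k/2\rceil+1)$. This constant is best possible for every $k$, also for Markov fields. For reciprocal chains $X_0,\dots,X_n$ with $n\ge3$, the critical value is $1/2$. If $n\ge5$, and in general only then, the condition can be dropped at the two endpoints.

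*Keywords:* Conditional independence; Hammersley–Clifford theorem; Leray number; Reciprocal chain; Reciprocal property; Structural zeros.

2020 Mathematics Subject Classification: Primary 60G60; Secondary 62H22; 05E45

## 1. Introduction

This paper is about how many zeros a density may have before conditional independence ceases to imply factorization. We measure the zeros one node at a time, and find the critical proportion for each value of the clique number. We begin with the earlier work.

Reciprocal processes were given their rigorous form by Jamison [7], and reciprocal chains go back to Chay [3]. Erhardsson [4] extended the notion to random fields on a graph $\mathcal G=(V,E)$ with a distinguished node set $\delta$. He defined factorizing, global, local and pairwise reciprocal properties, and proved that
$$F[\delta]\Rightarrow G[\delta]\Rightarrow L[\delta]\Rightarrow P[\delta].$$
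By Theorem 3.6 of [4], all four are equivalent if the density is positive. For $\delta=\emptyset$ this is the Hammersley–Clifford theorem; see Lauritzen [9].

Moussouris [11] showed that some assumption is needed even on the four-cycle, and several substitutes for positivity are known. On chordal graphs the global property alone gives factorization [9]. For finite state spaces it suffices to have a *safe symbol*, that is, a value which can be inserted at any node without leaving the support; see [2, 11]. Chandgotia [2] extended this, on bipartite graphs, by folding operations on the support. Kahle and Sullivant [8] treated binary fields supported on a natural distributive lattice. Geiger, Meek and Sturmfels [5] characterized the factorizing distributions on finite state spaces by a support condition together with polynomial equations, which in general go beyond conditional independence.

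Our condition concerns only the size of the support. We say that a field has *thickness* at least $\theta$ if, almost surely, every node can be changed to a proportion at least $\theta$ of its values without making the density vanish. A positive density has thickness 1. Let $\mathcal G_\delta$ be $\mathcal G$ with $\delta$ made complete. Our main result, Theorem 3.1, shows that if $\mathcal G_\delta$ has clique number at most $k$, then the four properties are equivalent as soon as the thickness exceeds
$$t_k=1-\frac1{\lceil k/2\rceil+1}.\tag{1.1}$$
Thus $t_1=t_2=\frac12$, $t_3=t_4=\frac23$, $t_5=t_6=\frac34$, and so on. The constant does not depend on the number of nodes, their degrees, or the state spaces, and no continuity or boundedness of the density is required. The clique number may be replaced by the Leray number, which is never larger and can be small even when $\delta$ is large.

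The theorem contains Theorem 3.6 of [4] and the safe symbol theorem for finite graphs. It does not subsume the results of [2] and [8], whose hypotheses are of a different kind. To our knowledge it is new also in the Markov case.

For each $k$ we construct a field of thickness exactly $t_k$, on a graph with clique number $k$, which has the pairwise property but does not factorize. For $k\ge2$ it even has the global property. We also obtain the exact critical value for some classes of individual graphs, though not for every graph.

For reciprocal chains $X_0,\dots,X_n$ with $n\ge3$, it follows that positivity in Theorem 5.2 of [4] can be weakened to thickness greater than $1/2$. When $n\ge5$, thickness is needed only at the interior nodes. Neither $1/2$ nor $5$ can be lowered.

The proof uses three tools from elsewhere. The first is a Laplacian estimate for complexes without large missing faces, which we adapt from Lew [10]; see also Aharoni, Berger and Meshulam [1]. The second is a bound of Hà and Van Tuyl [6] on the homology of clique complexes. The third is the classical method of acyclic carriers. We pass from finite to general state spaces by random sampling.

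Section 2 fixes the notation. The main theorem is proved in Section 3, and its sharpness in Section 4. Section 5 deals with reciprocal chains.

## 2. Preliminaries

### 2.1. Random fields

Let $\mathcal G=(V,E)$ be a simple undirected graph on a finite ordered set $V$, and let $\delta\subset V$. We omit the braces around single nodes. A random field $X=\{X_v;v\in V\}$ takes values in a product of standard Borel spaces $\mathcal X_v$.

We always assume that $X$ has a density $f$ with respect to a product $\mu=\prod_v\mu_v$ of *probability* measures. This covers products of $\sigma$-finite measures, since passing to equivalent probability measures multiplies $f$ by positive functions of single coordinates.

For $A\subset V$, let $f_A$ be the marginal density of $X_A$, and put $S_A=\{f_A>0\}$. A measurable property of $x_A$ holds almost surely for $X_A$ if and only if it holds $\mu_A$-a.e. on $S_A$. In particular, if $A\subset B$, then
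$$x_B\in S_B\ \Rightarrow\ x_A\in S_A\qquad\mu_B\text{-a.e.}\tag{2.1}$$
We write $\mathcal F_A$ for the vector space of real random variables $g(X_A)$, with $g$ measurable, modulo almost sure equality.

### 2.2. Reciprocal properties

Let $\mathcal G_\delta$ be obtained from $\mathcal G$ by joining all pairs of distinct nodes of $\delta$. From now on, *complete* means complete in $\mathcal G_\delta$, and a *non-edge* is a pair of distinct nodes not joined in $\mathcal G_\delta$. The collection of complete sets, including $\emptyset$, is the collection $\mathbb K^\delta$ of [4]. The four properties are as follows.

- $F[\delta]$: $f(x)=\prod_{C\in\mathbb K^\delta}\phi_C(x_C)$ $\mu$-a.e., for some nonnegative measurable functions $\phi_C$.
- $G[\delta]$: $X_A\perp X_B\mid X_D$ whenever $D$ separates $A$ from $B$ in $\mathcal G_\delta$.
- $L[\delta]$: for each $v\notin\delta$, the variable $X_v$ is conditionally independent of the remaining variables given its neighbours.
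- $P[\delta]$: $X_u\perp X_v\mid X_{V\setminus\{u,v\}}$ for each non-edge $\{u,v\}$.

This form of $G[\delta]$ is equivalent to the original one by [4, Theorem 3.7]. Each property implies the next by [4, Theorem 3.2]. In terms of densities, $P[\delta]$ says that for every non-edge,
$$f\,f_{V\setminus\{u,v\}}=f_{V\setminus u}\,f_{V\setminus v}\qquad\mu\text{-a.e.}\tag{2.2}$$

### 2.3. The Leray number

All chain complexes below include the empty face and are graded by the *number of vertices*. Thus $H_j$ is reduced homology in dimension $j-1$. For $v\in U\subset V$, put $\varepsilon(v,U)=(-1)^{|\{u\in U;\,u<v\}|}$.

Let $\Lambda$ be the real exterior algebra on generators $e_v$, $v\in V$, with its usual basis $\{e_U;U\subset V\}$ and the boundary operator
$$\partial e_U=\sum_{v\in U}\varepsilon(v,U)\,e_{U\setminus v}.$$
For $W\subset V$, let $Q_W$ be the subcomplex spanned by the $e_C$ with $C\subset W$ complete. The *Leray number* $\ell$ of $\mathcal G_\delta$ is the largest $j$ such that $H_j(Q_W)\ne0$ for some $W\subset V$.

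Clearly $\ell$ is at most the clique number of $\mathcal G_\delta$. If $\delta\neq V$, then moreover
$$\ell\le\max\{|C|;\ C\in\mathbb K^\delta,\ C\not\subset\delta\}.$$
Indeed, a cycle of $Q_W$ of higher degree lies in the full simplex on $\delta\cap W$, and is a boundary there.

The next lemma restates [6, Theorem 6.7]. We include a short proof.

**Lemma 2.1.** *If $H_j(Q_W)\ne0$, then $W$ contains $j$ pairwise disjoint non-edges.*

*Proof.* We use induction on $|W|$, and may assume that $j\ge1$. Then $W$ is not complete, so it contains a non-edge $\{u,v\}$. We have $Q_W=Q_{W\setminus u}+Q_{W\setminus v}$, and the two summands intersect in $Q_{W\setminus\{u,v\}}$. By the Mayer–Vietoris sequence, one of $H_j(Q_{W\setminus u})$, $H_j(Q_{W\setminus v})$ and $H_{j-1}(Q_{W\setminus\{u,v\}})$ is nonzero. Apply the induction hypothesis, adding $\{u,v\}$ in the last case. $\square$

## 3. Thickness and the factorizing property

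**Definition 3.1.** The *thickness of $X$ at $v$*, relative to $\mu$, is the largest number $\theta_v$ such that
$$\mu_v\{y\in\mathcal X_v;\ f(y,X_{V\setminus v})>0\}\ge\theta_v\qquad\text{almost surely.}$$
The *thickness* of $X$ is $\theta=\min_{v\in V}\theta_v$.

The thickness does not depend on the version of $f$. It does depend on $\mu$, which we are free to choose.

**Example 3.1.** Suppose that the state spaces are countable and have safe symbols. Choosing $\mu_v$ with full support and most of its mass on the safe symbol makes $\theta$ arbitrarily close to 1.

If instead the support consists of the proper $q$-colourings of a cycle, there is no safe symbol. Uniform measures give $\theta\ge1-2/q$, which exceeds $1/2$ for $q\ge5$.

We first study the supports of the marginals.

**Lemma 3.1.** *Let $A\subset V$.*

(i) *If $v\notin A$, then $\mu_v\{y;(x_A,y)\in S_{A\cup v}\}\ge\theta_v$ for a.e. $x_A\in S_A$.*

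(ii) *If $P[\delta]$ holds and $\theta>1/2$, then for a.e. $x_A$,*
$$x_A\in S_A\iff x_C\in S_C\ \text{ for every complete }C\subset A.$$

*Proof.* (i) By (2.1) and Fubini's theorem, for a.e. $x$ the set $\{y;f(y,x_{V\setminus v})>0\}$ is contained in $\{y;(x_A,y)\in S_{A\cup v}\}$ up to a null set. So the inequality holds almost surely for $X_A$, as required.

(ii) The forward implication is (2.1). For the converse, we claim that if $B$ contains a non-edge $\{u,v\}$, then
$$x_{B\setminus u}\in S_{B\setminus u},\quad x_{B\setminus v}\in S_{B\setminus v}\quad\Rightarrow\quad x_B\in S_B\qquad\mu_B\text{-a.e.}\tag{3.1}$$
For $B=V$ this follows from (2.2). We continue by downward induction on $|B|$.

Choose $w\notin B$. By (i), for a.e. $x_B$ satisfying the premise of (3.1), the set of $y\in\mathcal X_w$ such that
$$(x_{B\setminus u},y)\in S_{(B\setminus u)\cup w}\quad\text{and}\quad(x_{B\setminus v},y)\in S_{(B\setminus v)\cup w}$$
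has measure at least $2\theta-1>0$. By the induction hypothesis and Fubini's theorem, $(x_B,y)\in S_{B\cup w}$ for a.e. such $y$. Hence $x_B\in S_B$, outside a null set. This proves (3.1).

Consequently, for a.e. $x_A\notin S_A$, any minimal $B\subset A$ with $x_B\notin S_B$ is complete. $\square$

The next lemma is combinatorial. Given $W\subset V$ and nonempty index sets $I_v$, $v\in W$, a *pattern* is an element $\sigma\in\prod_{v\in B}I_v$ for some $B\subset W$. Its domain is $B$, its degree is $|B|$, and its boundary is
$$\partial\sigma=\sum_{v\in B}\varepsilon(v,B)\,\sigma|_{B\setminus v}.$$
A *complex of patterns* is a nonempty set $\Delta$ of patterns which is closed under restriction. A *missing pattern* is a pattern outside $\Delta$ whose proper restrictions all belong to $\Delta$. The central estimate below is a multipartite version of [10, Theorem 1.1].

**Lemma 3.2.** *Let the sets $I_v$ be finite, let $A\subset W$, and let $m\ge2$. Assume that a complex of patterns $\Delta$ satisfies the following conditions.*

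(a) *For each $\sigma\in\Delta$ and each $v\in W$ outside its domain, fewer than $|I_v|/m$ of the extensions of $\sigma$ to $v$ lie outside $\Delta$.*

(b) *The domain of each missing pattern contains at most $m$ nodes of $A$.*

*Then $H_p(\Delta;\mathbb Q)=0$ for all $p<|A|$.*

*Proof.* It suffices to use real coefficients. Suppose first that $W=A$. Give a pattern $\sigma$ with domain $B$ the weight $w(\sigma)=\prod_{v\in B}|I_v|^{-1}$. Consider the weighted $\ell^2$ space of functions on *all* patterns, with coboundary $d\varphi(\sigma)=\varphi(\partial\sigma)$.

This cochain complex is the graded tensor product of the complexes $\mathbb R\to L^2(I_v)$, where the map is the inclusion of constants and $I_v$ carries the uniform probability measure. The Laplacian of such a factor is the identity on $\mathbb R$, and the averaging projection $E_v$ on $L^2(I_v)$. Hence $dd^*+d^*d$ acts on functions of patterns with domain $B$ as $(|A|-|B|)\,\mathrm{Id}+\sum_{v\in B}E_v$. For $\varphi$ of degree $p$, it follows that
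$$\|d\varphi\|^2+\|d^*\varphi\|^2\ge(|A|-p)\|\varphi\|^2.\tag{3.2}$$

Suppose that $H_p(\Delta)\ne0$ for some $p<|A|$. Then $\Delta$ carries a nonzero cocycle $\varphi$ of degree $p$ orthogonal to all coboundaries. Extend it by zero to all patterns. Then $d^*\varphi=0$, and $d\varphi$ vanishes on $\Delta$.

Let $\tau\notin\Delta$ have degree $p+1$, and fix a missing pattern which is a restriction of $\tau$. Deleting a node from $\tau$ can give a member of $\Delta$ only if that node belongs to the domain of this missing pattern. By (b), the sum defining $d\varphi(\tau)$ therefore has at most $m$ nonzero terms.

Let $b(\sigma,v)$ be the proportion of extensions of $\sigma$ to $v$ lying outside $\Delta$. The Cauchy–Schwarz inequality and (a) give
$$\|d\varphi\|^2\le m\sum_{\sigma\in\Delta}w(\sigma)\varphi(\sigma)^2\sum_{v\in A\setminus\operatorname{dom}\sigma}b(\sigma,v)<(|A|-p)\|\varphi\|^2.$$
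This contradicts (3.2).

For general $W$ we use induction on $|W\setminus A|$. Choose $u\in W\setminus A$, and let $\Delta'$ consist of the members of $\Delta$ whose domain omits $u$. For each one-node pattern $(u,i)\in\Delta$, let $\Delta_i$ be its link, consisting of those $\sigma\in\Delta'$ whose extension by $(u,i)$ belongs to $\Delta$.

The complexes $\Delta'$ and $\Delta_i$ satisfy (a) on $W\setminus u$. They also satisfy (b), since each of their missing patterns is a restriction of a missing pattern of $\Delta$. In the exact sequence of the pair $(\Delta,\Delta')$,
$$H_p(\Delta')\to H_p(\Delta)\to\bigoplus_iH_{p-1}(\Delta_i),$$
the outer terms thus vanish for $p<|A|$. $\square$

We now transfer this to measurable functions. No integrability is assumed.

**Lemma 3.3.** *Assume that $P[\delta]$ holds and that $\theta>1-1/m$, where $m\ge2$ is an integer. Let $A\subset W\subset V$, where $A$ has no complete subset of size $m+1$. Put $R=V\setminus W$, and let $1\le p<|A|$. Suppose that $\varphi_B\in\mathcal F_{B\cup R}$, given for $B\subset W$ with $|B|=p$, satisfy*
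$$\sum_{v\in B}\varepsilon(v,B)\varphi_{B\setminus v}=0\qquad\forall B\subset W,\ |B|=p+1.\tag{3.3}$$
*Then there exist $\psi_B\in\mathcal F_{B\cup R}$, for $B\subset W$ with $|B|=p-1$, such that*
$$\varphi_B=\sum_{v\in B}\varepsilon(v,B)\psi_{B\setminus v}\qquad\forall B\subset W,\ |B|=p.\tag{3.4}$$

*Proof.* Represent each $\varphi_B$ by a measurable function of $x_{B\cup R}$. Let $x$ have law $\mu$, and let $y=\{y_{v,i};v\in W,i\ge1\}$ be an independent family, independent of $x$, in which $y_{v,i}$ has law $\mu_v$. Put $y_{v,0}=x_v$.

We use patterns with values in $\{0,1,2,\dots\}$. If $\sigma$ has domain $B$, let $y[\sigma]$ be the point with coordinates $y_{v,\sigma_v}$ for $v\in B$ and $x_v$ for $v\in R$. It has law $\mu_{B\cup R}$. Let $\Delta$ be the set of patterns $\sigma$ such that $y[\sigma]\in S_{\operatorname{dom}\sigma\cup R}$. For $\sigma$ of degree $p$, put $\hat\varphi(\sigma)=\varphi_{\operatorname{dom}\sigma}(y[\sigma])$, and extend $\hat\varphi$ linearly to chains.

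There are only countably many patterns. So Lemma 3.1(ii) and (3.3) imply that, almost surely on the event $\{x\in S_V\}$:

1. $\Delta$ is a complex of patterns, and contains the zero pattern $0_B$ on each $B\subset W$;
2. every missing pattern has a complete domain;
3. $\hat\varphi(\partial\sigma)=0$ for each $\sigma\in\Delta$ of degree $p+1$.

For $B\subset W$, let $\Delta^B$ consist of the members of $\Delta$ which take the value 0 only at nodes of $B$. It depends only on $y$ and $x_{B\cup R}$, and it increases with $B$. We claim that, almost surely on $\{x\in S_V\}$, also

4. $H_q(\Delta^B;\mathbb Q)=0$ for all $B\subset W$ and $q<|A|$.

To see this, restrict $\Delta^B$ to the index sets $I_v=\{0,\dots,N\}$ for $v\in B$ and $I_v=\{1,\dots,N\}$ for $v\in W\setminus B$. Condition (b) of Lemma 3.2 follows from statement 2.

If $v\in W$ is outside the domain of $\sigma$, the variables $y_{v,i}$, $i\in I_v$, are independent of each other and of $y[\sigma]$. Put $\gamma=\theta-1+1/m>0$. By Lemma 3.1(i) and Hoeffding's inequality, the probability that $\sigma\in\Delta$ and (a) fails for $(\sigma,v)$ is at most $e^{-2N\gamma^2}$. There are at most $|W|(N+2)^{|W|}$ pairs $(\sigma,v)$. By the Borel–Cantelli lemma, almost surely (a) holds for all large $N$. Since each cycle involves only finitely many indices, statement 4 follows from Lemma 3.2.

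By Fubini's theorem, we can fix $y$ so that statements 1–4 hold for a.e. $x\in S_V$. Fix also an enumeration of all rational chains of patterns. By induction on $|B|\le p$, define $c_B$ to be the first chain of degree $|B|+1$ which is supported in $\Delta^B$ and satisfies
$$\partial c_B=0_B-\sum_{v\in B}\varepsilon(v,B)\,c_{B\setminus v}.\tag{3.5}$$
If there is none, let $c_B$ be the zero chain. Then $c_B$ is a measurable function of $x_{B\cup R}$ with countably many values.

For a.e. $x\in S_V$, all these equations are solved. Indeed, the right side of (3.5) lies in $\Delta^B$, and it is a cycle by (3.5) for the sets $B\setminus v$ and the identity $\partial^2=0$. Its degree is less than $|A|$, so statement 4 applies.

For $|B|=p-1$, put $\psi_B=\hat\varphi(c_B)$. This is a measurable function of $x_{B\cup R}$. Applying $\hat\varphi$ to (3.5) with $|B|=p$, and using statement 3, we obtain (3.4). $\square$

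**Theorem 3.1.** *Let $k\ge1$ be an integer, and assume that $\mathcal G_\delta$ has Leray number at most $k$. This holds in particular if its clique number is at most $k$. Let $X$ have a density with respect to a product of probability measures, with thickness*
$$\theta>t_k=1-\frac1{\lceil k/2\rceil+1}.$$
*Then $F[\delta]\Leftrightarrow G[\delta]\Leftrightarrow L[\delta]\Leftrightarrow P[\delta]$.*

*Proof.* Only $P[\delta]\Rightarrow F[\delta]$ needs proof. Put $m=\lceil k/2\rceil+1$, so that $m\ge2$ and $2m\ge k+2$. For $W\subset V$, define
$$M_W=\bigoplus_{U\subset W}\mathcal F_{V\setminus U}\,e_U\ \subset\ \mathcal F_V\otimes\Lambda.$$
This is a subcomplex, and it increases with $W$.

*Step 1.* We show that if $W$ is nonempty and is not a non-edge, then
$$H_{|W|-1}(M_W\otimes Q_W)=0.\tag{3.6}$$
By the Künneth formula over $\mathbb R$, it suffices to show that $H_j(Q_W)\ne0$ implies $H_{|W|-j-1}(M_W)=0$. Any such $j$ satisfies $1\le j\le k$, and by Lemma 2.1, $W$ contains $j$ disjoint non-edges.

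If $j=1$, let $A$ consist of a non-edge in $W$ and one further node of $W$. If $j\ge2$, let $A$ be the union of $\min(j,m)$ disjoint non-edges in $W$. In both cases $|A|\ge j+2$, and $A$ has no complete subset of size $m+1$.

Put $p=j+1$. To a chain $\sum_Ug_Ue_U\in M_W$ of degree $|W|-p$, associate the family
$$\varphi_{W\setminus U}=g_U\prod_{u\in U}\varepsilon(u,W),$$
and do likewise in the other degrees. For $v\in W\setminus U$ we have $\varepsilon(v,U\cup v)\varepsilon(v,W\setminus U)=\varepsilon(v,W)$. Hence the chain is a cycle exactly when (3.3) holds, and a boundary exactly when (3.4) is solvable. Since $p<|A|$, Lemma 3.3 gives $H_{|W|-p}(M_W)=0$. This proves (3.6).

*Step 2.* Let $h=\log f(X)\in\mathcal F_V$. We construct elements $z_W\in M_W\otimes Q_W$ of degree $|W|$, for all $W\subset V$, such that
$$z_\emptyset=h\,e_\emptyset\otimes e_\emptyset,\qquad\partial z_W=\sum_{v\in W}\varepsilon(v,W)\,z_{W\setminus v}.\tag{3.7}$$
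For a single node, take $z_v=h\,e_\emptyset\otimes e_v$. If $\{u,v\}$ is a non-edge with $u<v$, then (2.2) gives $h=a+b$ with $a\in\mathcal F_{V\setminus u}$ and $b\in\mathcal F_{V\setminus v}$. We take
$$z_{\{u,v\}}=(a\,e_u+b\,e_v)\otimes(e_v-e_u),$$
whose boundary is $z_v-z_u$, as required.

The remaining sets $W$ are treated in order of increasing size. The right side of the second equation in (3.7) is a cycle of degree $|W|-1$ in $M_W\otimes Q_W$, by (3.7) for the sets $W\setminus v$. By (3.6) it is a boundary, so $z_W$ exists.

*Step 3.* The linear map
$$\pi(g\,e_U\otimes e_C)=g\,e_U\wedge e_C$$
commutes with $\partial$, because $\partial$ is an antiderivation of $\Lambda$. The element $\pi z_W$ has degree $|W|$ and involves only generators from $W$. Hence $\pi z_W=h_We_W$ for some $h_W\in\mathcal F_V$. Applying $\pi$ to (3.7) gives $h_W=h_{W\setminus v}$ for all $v\in W$. Therefore $h_V=h_\emptyset=h$.

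Now $z_V$ is a sum of terms $g\,e_U\otimes e_C$ with $C$ complete, $g\in\mathcal F_{V\setminus U}$ and $|U|+|C|=|V|$. Such a term is annihilated by $\pi$ unless $U=V\setminus C$, in which case $g\in\mathcal F_C$. Thus there are measurable functions $g_C$ such that
$$\log f(X)=\sum_{C\in\mathbb K^\delta}g_C(X_C)\qquad\text{almost surely.}$$
By Lemma 3.1(ii) with $A=V$, we conclude that
$$f(x)=\prod_{C\in\mathbb K^\delta}1_{S_C}(x_C)\,e^{g_C(x_C)}\qquad\mu\text{-a.e.}\qquad\square$$

**Remark 3.1.** Thickness greater than $1/2$ suffices whenever $\mathcal G_\delta$ is triangle-free, and thickness greater than $2/3$ suffices whenever $\mathcal G_\delta$ is planar. For example, let every node have three states and let $\mathcal G_\delta$ be triangle-free. Then $P[\delta]$ implies $F[\delta]$, provided that in no configuration of the support is the value at some node forced by the others.

## 4. Sharpness of the constants

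Let $\mathcal O_k$ be the graph on nodes $u_1,v_1,\dots,u_k,v_k$ in which all pairs are joined except the pairs $\{u_i,v_i\}$. Its clique complex is a sphere of dimension $k-1$, so its clique number and Leray number both equal $k$.

**Theorem 4.1.** *For each $k\ge1$, there is a graph with clique number and Leray number $k$, and a field on it with finite state spaces and thickness $t_k$, which satisfies $P[\delta]$ but not $F[\delta]$ for every set $\delta$ that is complete in this graph. For $k\ge2$, the graph can be taken to be $\mathcal O_k$, and the field also satisfies $G[\delta]$.*

*Proof.* For such $\delta$ we have $\mathcal G_\delta=\mathcal G$. We use uniform reference measures. It is enough to obtain $\theta\ge t_k$, since Theorem 3.1 then forces equality. For $k=1$, take three isolated nodes carrying the same fair random bit.

Let $k\ge2$, $r=\lceil k/2\rceil$ and $s=k+1-r\ge r$. Let $a_1,\dots,a_r$ be the standard basis of $\mathbb R^r$, and put $a_0=-\sum_{i=1}^ra_i$. Any $r$ of these $r+1$ vectors are linearly independent. Define $b_0,\dots,b_s\in\mathbb R^s$ in the same way.

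The node $u_i$ takes a value $\xi_i\in\{a_0,\dots,a_r\}$, and $v_i$ takes a value $\eta_i\in\{b_0,\dots,b_s\}$. Let $T$ be the set of sequences $\xi=(\xi_1,\dots,\xi_k)$ which omit at least one of $a_0,\dots,a_r$. Define $T'$ similarly for $\eta$. Consider the determinants of order $k+1$,
$$h_j(\xi,\eta)=\det\begin{pmatrix}\xi_j&\xi_1&\cdots&\xi_k\\0&\eta_1&\cdots&\eta_k\end{pmatrix},\qquad j=1,\dots,k.$$

If $(\xi,\eta)\in T\times T'$, there are linear forms $\lambda$ and $\rho$ with $\lambda(\xi_i)=\rho(\eta_i)=1$ for all $i$. The nonzero form $(\lambda,-\rho)$ annihilates each column $(\xi_i,\eta_i)$, and also $(\xi_j-\xi_{j'},0)$. So on $T\times T'$ all the $h_j$ have a common value $h$. Let
$$f(\xi,\eta)\ \propto\ 1_T(\xi)\,1_{T'}(\eta)\,e^{h(\xi,\eta)}.$$

If $\xi$ omits $a_l$, then any $\xi_i$ can be changed to any value other than $a_l$ without leaving $T$. The same applies to $\eta$. Hence $\theta\ge r/(r+1)=t_k$.

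Given $i$, choose $j\ne i$. By linearity in the column $(\xi_i,\eta_i)$, the function $h_j$ is the sum of a function free of $\eta_i$ and a function free of $\xi_i$. Hence $X_{u_i}$ and $X_{v_i}$ are conditionally independent given all the other variables. These are the only separations of nonempty sets in $\mathcal O_k$, so $G[\delta]$ holds.

To exclude $F[\delta]$, introduce $k+1$ binary variables $\alpha_l\in\{a_0,a_l\}$, $1\le l\le r$, and $\beta_l\in\{b_0,b_l\}$, $1\le l\le s$. Put
$$\xi=(\alpha_1,\dots,\alpha_r,\alpha_1,\dots,\alpha_1),\qquad\eta=(\underbrace{\beta_1,\dots,\beta_1}_{r},\beta_2,\dots,\beta_s).$$
All these configurations belong to $T\times T'$. Column operations in $h_1$ give
$$h=\pm\det(\alpha_1,\dots,\alpha_r)\det(\beta_1,\dots,\beta_s),$$
with a fixed sign. The mixed difference of $h$ in all $k+1$ binary variables is therefore
$$\pm\det(a_1-a_0,\dots,a_r-a_0)\det(b_1-b_0,\dots,b_s-b_0)\ne0.$$
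Under $F[\delta]$, however, $h$ would be a sum of functions of at most $k$ nodes each. Every such function involves at most $k$ of the binary variables, so the mixed difference would vanish. $\square$

**Example 4.1.** Consider the cycle on $0,1,\dots,n$, where $n\ge3$. Let $X$ be uniform on the $2n+2$ binary words $x_0\cdots x_n$ which change value at most once. For $n=3$ this is the example of Moussouris [11]. Under uniform measures, $\theta\ge1/2$.

Mark the edge at which the word changes, or the edge $\langle n,0\rangle$ if it is constant. A set $D$ of at least two nodes cuts the cycle into arcs. The value of $X_D$ identifies the arc containing the marked edge, and determines $X$ on all the other arcs. Thus the global Markov property holds on the cycle.

On every edge, all four pairs of values occur. A factorization would therefore make $f$ positive everywhere, which it is not.

Recall that a graph is *weakly chordal* if neither it nor its complement has an induced cycle of length at least five.

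**Corollary 4.1.** *Let $\ell$ be the Leray number of $\mathcal G_\delta$. Assume either that $\ell=2$ and $\mathcal G_\delta$ has an induced cycle of length at least four, or that $\ell\ge2$ and $\mathcal G_\delta$ is weakly chordal. Then $t_\ell$ is the exact critical thickness for this graph: $G[\delta]\Rightarrow F[\delta]$ holds when $\theta>t_\ell$, and fails for some field with $\theta=t_\ell$.*

*Proof.* Sufficiency is Theorem 3.1. In the first case, place Example 4.1 on the induced cycle.

In the second case we use a theorem of Woodroofe [12, Theorem 14]: for a weakly chordal graph, the Leray number of the independence complex equals the largest size of an induced matching. Applied to the complement of $\mathcal G_\delta$, it gives an induced copy of $\mathcal O_\ell$ in $\mathcal G_\delta$. On this copy we place the field of Theorem 4.1.

In both cases, give all other nodes a single state. This preserves the thickness, the global property and the failure of factorization. $\square$

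## 5. Reciprocal chains

Let $\mathcal G$ be the path on $0,1,\dots,n$, where $n\ge3$, and let $\delta=\{0,n\}$. By [4, Theorem 5.1], $X$ is a reciprocal chain if and only if it satisfies $G[\delta]$. The graph $\mathcal G_\delta$ is a cycle with clique number 2, and $F[\delta]$ reads
$$f(x)=\phi_n(x_0,x_n)\prod_{i=0}^{n-1}\phi_i(x_i,x_{i+1})\qquad\mu\text{-a.e.}\tag{5.1}$$

**Theorem 5.1.** *Let $n\ge3$. If $X$ satisfies $P[\delta]$ and $\theta>1/2$, then $X$ is a reciprocal chain and (5.1) holds. For every $n\ge3$, there is a reciprocal chain with $\theta=1/2$ for which (5.1) fails.*

*Proof.* Apply Theorem 3.1 with $k=2$, and Example 4.1. $\square$

The hypothesis at the nodes $0$ and $n$ excludes natural cases, such as a nonconstant $X_0=X_n$. To remove it we need an elementary fact.

**Lemma 5.1.** *Let $g$ be a finite, nonnegative, measurable function on a product of three probability spaces. If*
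$$g(z,s,t)\,g(z,s',t')=g(z,s',t)\,g(z,s,t')\qquad\text{a.e.},$$
*then $g(z,s,t)=g_1(z,s)g_2(z,t)$ a.e., for some nonnegative measurable functions $g_1,g_2$.*

*Proof.* Sample independent pairs $(s_i,t_i)$, $i\ge1$. By Fubini's theorem, they can be fixed so that two things hold. First, for every $i$, the identity with $(s',t')=(s_i,t_i)$ holds for a.e. $(z,s,t)$. Second, for a.e. $z$ such that $g(z,\cdot,\cdot)$ is not a null function, $g(z,s_i,t_i)>0$ for some $i$.

Using the first such $i$, put $g_1(z,s)=g(z,s,t_i)$ and $g_2(z,t)=g(z,s_i,t)/g(z,s_i,t_i)$. Where there is no such $i$, let both functions be zero. $\square$

**Theorem 5.2.** *Let $n\ge5$, and let $X$ be a reciprocal chain having a density with respect to a product of probability measures. If $\theta_v>1/2$ for $v=1,\dots,n-1$, then (5.1) holds.*

*Proof.* The sequence $X_1,\dots,X_{n-1}$ has at least four terms. It has the local, and hence the pairwise, reciprocal property with respect to $\{1,n-1\}$. By Lemma 3.1(i), its thickness exceeds $1/2$. So its density factorizes by Theorem 5.1.

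Also, $(X_0,X_n)$ is conditionally independent of $X_2,\dots,X_{n-2}$ given $(X_1,X_{n-1})$. It follows that
$$f(x)=g(x_0,x_1,x_{n-1},x_n)\prod_{i=1}^{n-2}\phi_i(x_i,x_{i+1})\qquad\mu\text{-a.e.}\tag{5.2}$$
for some nonnegative measurable functions $g$ and $\phi_i$. Necessarily $\phi_i>0$ a.e. on $S_{\{i,i+1\}}$. By (2.1), we may take $g=0$ unless $x_1\in S_1$ and $x_{n-1}\in S_{n-1}$.

Write $w=(x_3,\dots,x_n)$. The local property at node 1 gives
$$f(x_0,x_1,x_2,w)\,f(x_0,x_1',x_2,w')=f(x_0,x_1',x_2,w)\,f(x_0,x_1,x_2,w')\qquad\text{a.e.}$$
After (5.2) is inserted, both sides contain the factor
$$\Phi=\prod_{i=1}^{n-2}\phi_i(x_i,x_{i+1})\,\phi_i(x_i',x_{i+1}'),\qquad\text{where }x_2'=x_2.$$

For a.e. $x_1,x_1'\in S_1$ and $x_{n-1},x_{n-1}'\in S_{n-1}$, this factor is positive on a set of positive measure in its remaining variables. To see this, choose first $x_2$, then $x_3,\dots,x_{n-2}$, and then $x_3',\dots,x_{n-2}'$. Since $n\ge5$, each new variable has to form a pair in the appropriate set $S_{\{i,i+1\}}$ with at most two values fixed earlier. By Lemma 3.1(i), the available values at node $v$ have measure at least $2\theta_v-1>0$. By (2.1), almost all of them belong to $S_v$, so the process can continue.

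We may therefore cancel $\Phi$. With $t=(x_{n-1},x_n)$, we obtain
$$g(x_0,x_1,t)\,g(x_0,x_1',t')=g(x_0,x_1',t)\,g(x_0,x_1,t')\qquad\text{a.e.}$$
By Lemma 5.1, $g=\phi_0(x_0,x_1)\,\tilde g(x_0,x_{n-1},x_n)$ a.e. We may take $\tilde g(x_0,\cdot,\cdot)=0$ whenever $\phi_0(x_0,\cdot)$ is a null function.

The same argument at node $n-1$ gives the mirror image of the last display. Inserting this form of $g$ and cancelling $\phi_0(x_0,x_1)\phi_0(x_0',x_1')$, we get
$$\tilde g(x_0,x_{n-1},x_n)\,\tilde g(x_0',x_{n-1}',x_n)=\tilde g(x_0,x_{n-1}',x_n)\,\tilde g(x_0',x_{n-1},x_n)\qquad\text{a.e.}$$
Lemma 5.1 with $z=x_n$ now yields $\tilde g=\phi_{n-1}(x_{n-1},x_n)\phi_n(x_0,x_n)$ a.e. Together with (5.2), this is (5.1). $\square$

Example 4.1 shows that the strict inequality in Theorem 5.2 is needed. Our last example shows the same for the condition $n\ge5$.

**Example 5.1.** We use uniform reference measures. For $n=3$, take binary variables with
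$$f(x)\propto1\{x_0=x_3\}\,e^{x_0x_1x_2}.$$
Both conditional independences of the four-cycle hold, because $X_0=X_3$. Moreover $\theta_1=\theta_2=1$. The odds ratio of $(X_1,X_2)$ depends on $X_0$, so (5.1) fails.

For $n=4$, let $x_0,x_1,x_3,x_4\in\mathbb Z_3$ and $x_2\in\{0,1\}$. Let $J(a,b)\in\{-1,0,1\}$ be congruent to $b-a$ modulo 3, and put
$$f(x)\propto1\{x_0=x_4,\ x_1\ne x_0,\ x_3\ne x_4\}\,e^{x_2J(x_1,x_3)}.$$
Then $\theta_1=\theta_3=2/3$ and $\theta_2=1$.

Any separation of a five-cycle into two nonempty sides has a single node on one side. To verify $G[\delta]$, it therefore suffices to check that each variable is conditionally independent of the others given its two neighbours on the cycle. This is clear at the nodes 0, 2 and 4. At the nodes 1 and 3 it holds because, given $x_0=x_4$, both $x_1$ and $x_3$ lie in a set $\{a,a+1\}$, on which
$$J(x_1,x_3)=1\{x_3=a+1\}-1\{x_1=a+1\}.$$

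If (5.1) held, comparing $x_2=1$ with $x_2=0$ would express $J(a,b)$ on all of $\mathbb Z_3^2$ as a function of $a$ plus a function of $b$. This is impossible, since $\sum_aJ(a,a)=0$ while $\sum_aJ(a,a+1)=3$.
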